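\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\R{\mathbb{R}}
\newcommand{\pt}{\mathbin{\!/\mkern-5mu/}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hess}{Hess}

\title{Vector Diffusion Maps from $d$ Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark acceleration of vector diffusion maps (VDM) aligns each of $n$ data points with only $m$ landmarks, and its existing guarantees require $m\to\infty$. We show that, for parallel transport data on a closed manifold of dimension $d\geq2$, the number of landmarks needed is exactly $d$. Almost every choice of $d$ landmarks determines the vector bundle and its connection. No choice of $d-1$ landmarks determines even the first eigenvalue of the connection Laplacian. From $d$ random landmarks, an algorithm with $O(n)$ operations recovers the leading eigenvalues and the VDM embedding, whatever the sampling densities. Its error can be made smaller than any power of $1/n$ for exact alignments. For noisy alignments it is $O(n^{-1/2+\delta})$, and the exponent $1/2$ is optimal.
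\end{abstract}

\maketitle

\section{Introduction}

In many datasets two objects can be compared only after one has been transformed to match the other. Projection images in cryo-electron microscopy are a standard example: they must first be rotated into alignment, and the optimal rotations are themselves informative \cite{ZS}. Singer and Wu \cite{SW12} modeled such alignments as parallel transports of a connection over a manifold. Their vector diffusion map (VDM) embeds the data by the eigenvector fields of the connection Laplacian. Spectral convergence of its discretization is proved in \cite{SW17,BIKL}.

VDM needs many pairwise alignments and a large eigendecomposition. For scalar diffusion maps, Shen and Wu \cite{ShW} reduced the cost by forcing the diffusion through $m\ll n$ landmarks; see \cite{Sch} for recent work on choosing them. Tsui, Wu, Wu and Yeh \cite{TWWY} carried this idea over to connections. Their algorithm, LA-VDM, uses $nm$ alignments and $O(nm^2)$ operations. They prove pointwise convergence when $m=\lceil n^\gamma\rceil$, and their bias and variance bounds balance at $m^{-1/(d+6)}$, up to logarithms.

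This leaves open how many landmarks are really needed, and how much accuracy is lost by using few. Two obstacles are identified in \cite{TWWY}. Parallel transport depends on the path, so a detour through a landmark changes it. The limit operator also depends on the distribution of the landmarks. Both suggest that landmarks must fill the manifold.

We show that they need not. Our contributions are threefold. First, $d$ generic landmarks determine the bundle and its connection exactly (Theorem~\ref{thm:exact}), while $d-1$ never do (Theorem~\ref{thm:lower}). If only nearby points can be aligned, the same threshold applies to the number of landmarks within range of each point. Second, we give an algorithm, landmark triangulated VDM (LT-VDM), which works at this threshold. It converges spectrally in $O(n)$ operations, without any density normalization, and its rate under noise has the optimal exponent (Theorem~\ref{thm:rate} and Proposition~\ref{prop:minimax}). Third, for alignment rules that agree with parallel transport only to first order, no fixed number of landmarks suffices, but any power of $n$ gives the same rates at the same cost (Theorem~\ref{thm:rule}).

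The idea is to use the path dependence as the signal. The transport from one landmark to another through a data point $x$ is observable. Its derivative in $x$, along the geodesic from the first landmark, gives one component of the connection.

Recovering a connection from all its loop holonomies is classical \cite{Bar}. The closest results concern the broken non-abelian X-ray transform of Chen, Lassas, Oksanen and Paternain \cite{CLOP}. St-Amant proved stability and statistical consistency for it in Minkowski space \cite{SA22}, and injectivity on Riemannian manifolds with boundary \cite{SA24}. The ideas of building a gauge transformation from one leg of a broken geodesic, and of differentiating at the break point, belong to that literature. There the endpoints range over a continuum. Here they are $d$ fixed points, so the available directions degenerate, the data jump across cut loci, and some points may lie in every cut locus. Most of our work deals with these singularities. For Euclidean distance data, the analogous fact that $d+1$ landmarks suffice underlies landmark multidimensional scaling \cite{dST}.

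Section~\ref{sec:alg} describes LT-VDM, and Section~\ref{sec:thm} states the model and the theorems. Appendix~\ref{app:geo} gives estimates on the cut locus, and Appendix~\ref{app:proof} contains the proofs.

\section{Landmark Triangulated Vector Diffusion Maps (LT-VDM)}\label{sec:alg}

\subsection{Review of VDM and LA-VDM}
Let $\M\subset\R^p$ be a closed $d$-dimensional manifold with the induced metric $g$. Let $\E$ be a Euclidean vector bundle of rank $q$ over $\M$ with a metric connection $\nabla$. The connection Laplacian $L=\nabla^*\nabla$ has eigenvalues $\lambda_1\leq\lambda_2\leq\cdots$ and eigenvector fields $X_a$, orthonormal for the Riemannian volume $dV$. For $t>0$ and $\lambda_\ell<\lambda_{\ell+1}$, the truncated VDM is
\[
\Psi_t(x)=\Big(e^{-(\lambda_a+\lambda_b)t/2}\langle X_a(x),X_b(x)\rangle\Big)_{a,b=1}^{\ell}.
\]
It is defined up to conjugation by a constant matrix in $O(\ell)$.

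Data points $x_1,\dots,x_n$ and landmarks $z_1,\dots,z_m$ carry arbitrary, unknown orthonormal frames $u_i:\R^q\to\E_{x_i}$ and $v_k:\R^q\to\E_{z_k}$. Fix a \emph{range} $r\in(0,\infty]$. When $\dist(x_i,z_k)<r$, the alignment of $x_i$ with $z_k$ is
\begin{equation}\label{eq:omega}
\Omega_{ik}=u_i^{-1}\pt_{z_k}^{x_i}v_k\in O(q),
\end{equation}
where $\pt_z^x$ is parallel transport along the minimizing geodesic. LA-VDM weights the blocks $\Omega_{ik}$ by a kernel of bandwidth $\sqrt\epsilon$, normalizes for both sampling densities, and takes a singular value decomposition.

\subsection{Proposed LT-VDM}
On the open set $D_k=B(z_k,r)\setminus\Cut(z_k)$ define
\[
\sigma_k(x)=\pt_{z_k}^xv_k,\qquad A_k=\sigma_k^{-1}\nabla\sigma_k,\qquad V_k(x)=-\log_xz_k .
\]
Thus $\sigma_k$ is the radial frame of $z_k$, $A_k$ is its connection form, and $V_k$ is the radial vector field. On $D_k\cap D_l$ put $G_{kl}=\sigma_k^{-1}\sigma_l$. This is the double transport $z_l\to x\to z_k$. It is observed at the data points, since $G_{kl}(x_i)=\Omega_{ik}^\top\Omega_{il}$.

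Differentiating $\sigma_l=\sigma_kG_{kl}$ along $V_l$ and using $\nabla_{V_l}\sigma_l=0$ gives the exact identity
\begin{equation}\label{eq:key}
A_k(V_l)=-(V_lG_{kl})\,G_{kl}^\top .
\end{equation}
It determines $A_k$ wherever the $V_l$ span the tangent space. LT-VDM has five steps, specified fully in Section~\ref{sec:proofrate}.
\begin{enumerate}
\item Fit local polynomials to the point cloud and to the products $\Omega_{ik}^\top\Omega_{il}$.
\item From the fitted metric, compute the fields $V_k$ and locate the cut loci.
\item Solve \eqref{eq:key} at well-conditioned points, and fill in $A_k$ by a second fit.
\item Transport along segments to obtain smooth local frames, and extend them across the intersections of the cut loci by a third fit.
\item Diagonalize a small Galerkin matrix for $L$ in these frames.
\end{enumerate}

\subsection{Computational complexity}
We count operations on real numbers, including floor and elementary functions, with $d,p,q$ fixed. For fixed $m$, Step 1 is a single pass through at most $mn$ alignments. Steps 2--5 cost an arbitrarily small power of $n$. Evaluating the embedding costs $O(1)$ per point, so the total is $O(n)$.

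The scales below are chosen to keep the proof short and are not tuned for practice. The results are asymptotic, and we report no numerical experiments.

\subsection{Relation with LA-VDM}
Both algorithms use the alignments \eqref{eq:omega}. LA-VDM multiplies them through a landmark, forming $\Omega_{ik}\Omega_{jk}^\top$, and needs the holonomy of the resulting triangle to be small. Its matrix has rank at most $mq$. LT-VDM multiplies them through a data point and needs no small triangles. With $m$ fixed, it recovers any prescribed number of eigenpairs.

The holonomy of a triangle with sides of order $\sqrt\epsilon$ is in general of order $\epsilon$: on the unit sphere it is rotation by the area. This is larger than the bound $O(\epsilon^{3/2})$ stated in \cite[Lemma~3.3]{TWWY}, which we do not use.

\section{Asymptotic Behavior of LT-VDM under the Manifold Setup}\label{sec:thm}

\subsection{Mathematical model and sampling scheme}

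\begin{assumption}\label{asp:model}
\begin{enumerate}
\item $\M$ is closed and connected, $d\geq2$, $q\geq 2$, and $\M,\E,\nabla$ are $C^\infty$.
\item The $x_i$ are i.i.d.\ with a density on $\M$ that is bounded away from zero. The positions of the $x_i$ and $z_k$ in $\R^p$ are observed.
\item The algorithm is given $d$, $r$ and a \emph{coarse atlas}. This is a finite list of closed balls $\mathcal B_j\subset\R^p$ and affine maps $\varphi_j:\R^p\to\R^d$ such that $U_j=\M\cap\mathcal B_j\cap\varphi_j^{-1}([-4,4]^d)$ lies in the interior of $\mathcal B_j$, the map $\varphi_j:U_j\to[-4,4]^d$ is a diffeomorphism with inverse $\psi_j$, and the sets $\psi_j((-1,1)^d)$ cover $\M$.
\end{enumerate}
\end{assumption}

The maps $\psi_j$, and hence the manifold and its metric, are unknown. A coarse atlas requires only a net of sample points and their tangent planes up to a fixed small angle, as provided by local principal component analysis on a pilot sample. No smoothness of the density is assumed.

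\begin{assumption}\label{asp:noise}
For the pairs within range we observe $Y_{ik}\in\R^{q\times q}$, and one of the following holds.
\begin{enumerate}
\item[(N1)] $\|Y_{ik}-\Omega_{ik}\|\leq n^{-\kappa}$ for a given $\kappa>0$. The errors are otherwise arbitrary.
\item[(N2)] Given the points and frames, the $Y_{ik}$ are independent and uniformly bounded, with means $\theta\,\Omega_{ik}$ for an unknown constant $\theta>0$. In this case we put $\kappa=1/2$.
\end{enumerate}
\end{assumption}

Exact alignments satisfy (N1) for every $\kappa$. Model (N2) allows any fixed proportion less than one of the alignments to be replaced at random by Haar distributed matrices.

\subsection{Exact recovery from double parallel transport}
Write $\Delta(z,x)=\dist(x,\Cut(z))$. Determinants are taken in an orthonormal basis.

\begin{definition}
The landmarks are \emph{in general position} if there is $C$ such that, for all $\tau\in(0,1)$, all sets $I$ of $d$ indices and all $k\neq l$,
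\begin{align}
\vol\{x:|\det(\log_xz_i)_{i\in I}|\leq\tau\}&\leq C\tau^{1/2},\label{eq:G1}\\
\vol\{x:\Delta(z_k,x)\leq\tau,\ \Delta(z_l,x)\leq\tau\}&\leq C\tau^{5/4}.\label{eq:G2}
\end{align}
They are \emph{admissible} if, in addition, every point of $\M$ is within range of at least $d$ of them.
\end{definition}

\begin{proposition}\label{prop:generic}
Almost every $(z_1,\dots,z_m)\in\M^m$ is in general position.
\end{proposition}

For $r=\infty$, almost every choice of $d$ landmarks is therefore admissible. For small $r$, taking $d$ random perturbations of an $r/2$-net gives an admissible set of $O(r^{-d})$ landmarks.

\begin{theorem}\label{thm:exact}
Let the landmarks be admissible. If $(\E,\nabla)$ and $(\E',\nabla')$ have the same functions $G_{kl}$ for some frames at the landmarks, then there is a smooth bundle isometry $\Phi:\E\to\E'$ with $\nabla'\circ\Phi=\Phi\circ\nabla$.
\end{theorem}

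There is no hypothesis on curvature or topology, and the bundles are not assumed isomorphic beforehand. With one landmark fewer, the data cannot detect an added potential.

\begin{theorem}\label{thm:lower}
Let the landmarks be arbitrary, and let $U$ be a nonempty open set each of whose points is within range of at most $d-1$ of them. There is an open dense subset $U_0\subset U$ with the following property. For every bounded measurable $W\geq0$ vanishing outside $U_0$, there are smooth metric connections $\nabla^{(N)}$ on $\E$ that have the same frames $\sigma_k$ as $\nabla$, hence the same alignments, and whose Laplacians satisfy
\[
\|(L^{(N)}+1)^{-1}-(L+W+1)^{-1}\|\longrightarrow0 .
\]
In particular, the alignments do not determine $\lambda_1$. If $m\leq d-1$, then for almost every placement $W$ may be any positive constant.
\end{theorem}

\subsection{Spectral convergence}

\begin{theorem}\label{thm:rate}
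Grant Assumptions~\ref{asp:model} and~\ref{asp:noise}. Fix admissible landmarks, $t>0$, $\delta>0$, and $\ell$ with $\lambda_\ell<\lambda_{\ell+1}$. With probability $1-O(n^{-2})$, LT-VDM returns in $O(n)$ operations numbers $\hat\lambda_a$ and matrices $\hat\Psi_t(x_i)$ such that
\begin{equation}\label{eq:rate}
\max_{a\leq\ell}|\hat\lambda_a-\lambda_a|+\min_{Q\in O(\ell)}\max_{i\leq n}\|Q\hat\Psi_t(x_i)Q^\top-\Psi_t(x_i)\|\leq Cn^{-\kappa+\delta}.
\end{equation}
The constants may depend on all the fixed data, including the landmarks, $\kappa$ and $\delta$. They depend on the density only through its lower bound.
\end{theorem}

\begin{corollary}
Let $r=\infty$, and draw $d$ landmarks independently from any density; for example, take the first $d$ data points. For almost every draw, $dn$ alignments suffice for \eqref{eq:rate}. The error is $O(n^{-A})$, for any prescribed $A$, if the alignments are exact. It is $O(n^{-1/2+\delta})$ under {\rm(N2)}.
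\end{corollary}

For comparison, $n^{-2/(d+4)}$ is the benchmark for eigenpairs of scalar graph Laplacians, and is minimax for a class of density-weighted operators \cite{GLV}. Our target involves no density, and local polynomials are known to estimate a smooth manifold to any order \cite{AL}. What is new is that a connection can be estimated to any order from $d$ landmarks. Under noise, no fixed number of landmarks improves the exponent.

\begin{proposition}\label{prop:minimax}
Fix any landmarks. There are a smooth family of metric connections $(\nabla^\xi)_{\xi\in[0,1]}$, a noise law satisfying {\rm(N2)} and $c>0$ such that every estimator $\hat\lambda$ satisfies
\[
\sup_\xi\mathbb P_\xi\big(|\hat\lambda-\lambda_1(\nabla^\xi)|\geq cn^{-1/2}\big)\geq1/4 .
\]
\end{proposition}

\subsection{General alignment rules}
Procrustes alignment of tangent planes and optimal rotation of images agree with parallel transport only approximately. Let $r$ be less than the injectivity radius. An \emph{alignment rule} is a smooth family of isometries $\mathcal A(x,z):\E_z\to\E_x$, defined for $\dist(x,z)<r$, with $\mathcal A(x,z)=\pt_z^x+O(\dist(x,z)^2)$.

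If the rule is unknown, no finite set of landmarks determines $\nabla$. Indeed, let $\mathfrak a$ be a one-form with values in skew endomorphisms that vanishes at the landmarks. Then $\mathcal A(x,z)\exp(-\mathfrak a(\log_zx))$ is a rule for $\nabla+\mathfrak a$ with the same data. However, slow growth of $m$ is enough.

\begin{theorem}\label{thm:rule}
Replace $\pt$ in \eqref{eq:omega} by an unknown alignment rule. Grant Assumptions~\ref{asp:model} and~\ref{asp:noise}, with charts of diameter less than $r/2$. Fix $\gamma\in(0,1]$, and draw $m=\lceil n^\gamma\rceil$ landmarks, independently of each other and of the data, from a density bounded away from zero. With probability $1-O(n^{-2})$, a variant of LT-VDM attains \eqref{eq:rate} with $O(n)$ alignments and $O(n)$ operations.
\end{theorem}

\appendix

\section{Necessary differential geometry background}\label{app:geo}

Let $i_0$ be the minimum of $1$ and the injectivity radius, and write $\bar w=w/|w|$. A vector $w\in T_z\M$ is \emph{minimizing} if $\dist(z,\exp_zw)=|w|$. For a unit vector $v$, the cut time $t_c(v)$ is the largest $t$ for which $tv$ is minimizing.

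We recall some standard facts. The cut time is continuous on the unit tangent bundle. The cut locus is closed and null, and $x\in\Cut(z)$ if and only if $z\in\Cut(x)$. A point lies outside $\Cut(z)$ exactly when it has a unique minimizing vector and $D\exp_z$ is invertible there. We also use the theorem of Itoh and Tanaka \cite{IT}: \emph{for each $z$, the cut time is Lipschitz on the unit sphere of $T_z\M$.}

The squared distance on a closed manifold is uniformly semiconcave \cite[Chapter~10]{Vil}. That is, if $w\in T_x\M$ is minimizing and $|u|\leq1$, then
\[
\dist(\exp_xw,\exp_xu)^2\leq|w|^2-2\langle w,u\rangle+C|u|^2 .
\]
So this distance is at most $|w|-\langle\bar w,u\rangle+C|u|^2/|w|$. Let $w_1,w_2\in T_x\M$ be minimizing and $0<t\leq\min(1,|w_1|,|w_2|)$. Taking $u$ to be a small multiple of $t(\bar w_1+\bar w_2)$ and adding the two bounds gives
\begin{equation}\label{eq:corner}
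\dist(\exp_xw_1,\exp_xw_2)\leq|w_1|+|w_2|-ct\,|\bar w_1+\bar w_2|^2 .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $0<\tau\leq i_0/4$.
\begin{enumerate}[\rm(a)]
\item $\vol\{x:\Delta(z,x)\leq\tau\}\leq C_z\tau$.
\item If $\Delta(z,x)\geq\tau$, then $|\partial^i\log_z(x)|\leq C_i\tau^{1-2i}$ for $i\geq1$.
\item $\vol\{z:\Delta(z,x)\leq\tau\}\leq C\tau^{1/3}$, uniformly in $x$.
\item If $v\in T_z\M$ is a unit vector and $t\geq t_c(v)+\tau$, then $t-\dist(z,\exp_ztv)\geq c_z\tau^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cut locus is a Lipschitz image of $S^{d-1}$.

(b) Suppose that a unit speed geodesic $\gamma$ from $z$ minimizes on $[0,T+\tau]$. We claim that
\begin{equation}\label{eq:inv}
\|(D\exp_z)_{T\dot\gamma(0)}^{-1}\|\leq C/\tau .
\end{equation}
This is clear if $T\leq i_0/2$. Otherwise put $y=\gamma(T+\tau)$. For $i_0/2\leq t\leq T$, the function $\dist(z,\cdot)+\dist(y,\cdot)$ is smooth near $\gamma(t)$ and has a minimum there. Hessian comparison gives, at $\gamma(t)$,
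\[
\Hess\dist(z,\cdot)\geq-\Hess\dist(y,\cdot)\geq-\big((T+\tau-t)^{-1}+C\big)g .
\]
A normal Jacobi field with $J(0)=0$ satisfies $J'=\Hess\dist(z,\cdot)\,J$. Integrating $(\log|J|)'$ gives $|J(T)|\geq c\tau|J(i_0/2)|\geq c'\tau|J'(0)|$, which proves \eqref{eq:inv}.

If $\Delta(z,x)\geq\tau$, the minimizing geodesic to $x$ extends by $\tau$, so \eqref{eq:inv} is the case $i=1$. The other cases follow by differentiating $\exp_z\circ\log_z=\mathrm{id}$.

(c) Fix $x$ and $t\leq i_0/4$. By polar coordinates at $x$, for all $z$ outside a set of volume $Ct$ the minimizing geodesic from $x$ to $z$ still minimizes for a further length $t$. It suffices to show that $\Delta(z,x)\geq ct^3$ for these $z$.

Let $w=\log_zx$. We may assume $|w|\geq i_0/2$. Let $\dist(x,x')\leq\eta\leq i_0/4$, and let $w'\in T_z\M$ be any minimizing vector for $x'$. With $y=\exp_z(-t\bar w)$, inequality \eqref{eq:corner} gives
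\[
|w|+t-\eta\leq\dist(x',y)\leq|w|+\eta+t-ct|\bar w'-\bar w|^2 .
\]
Hence $|w'-w|\leq C\sqrt{\eta/t}$.

The Wronskian of two Jacobi fields is constant, so $(D\exp_z)_w$ is the adjoint of $(D\exp_x)_{\log_xz}$. By \eqref{eq:inv} its inverse has norm at most $C/t$. Thus $\exp_z$ is an injective immersion on a ball $B(w,c_1t)$. If $\eta\leq c_2t^3$, every $w'$ lies in this ball, and so $x'\notin\Cut(z)$.

(d) Let $\gamma(t)=\exp_ztv$. The defect $t-\dist(z,\gamma(t))$ is nondecreasing. Let $\eta$ be its value at $t_c(v)+\tau$; we may assume $\eta\leq\tau/4$. Put $T=t_c(v)+\tau/2$. Let $\gamma_1$ be a minimizing geodesic from $z$ to $\gamma(T)$, with unit initial velocity $v_1$ and length $T_1\in[T-\eta,T]$. Put $\vartheta=|\dot\gamma(T)-\dot\gamma_1(T_1)|$.

Applying \eqref{eq:corner} at $\gamma(T)$ to $-T_1\dot\gamma_1(T_1)$ and $\frac\tau2\dot\gamma(T)$ gives $\eta\geq c\tau\vartheta^2$. Running the geodesic flow backwards gives $|v-v_1|\leq C(\vartheta+\eta)$. Finally $t_c(v_1)\geq T_1\geq t_c(v)+\tau/4$. Since $t_c$ is Lipschitz, $\tau\leq C_z(\sqrt{\eta/\tau}+\eta)$, which proves (d).
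\end{proof}

\section{Proof of Main Theorems}\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:generic}}
The function $|\det(w_1,\dots,w_d)|^{-1/2}$ is locally integrable on $(\R^d)^d$. To see this, write $|\det|$ as the product of the distances from $w_i$ to the span of its predecessors, and integrate in $w_d,\dots,w_1$. The Jacobian of $\exp_x$ is bounded on minimizing vectors, so
\[
\int_\M\int_{\M^d}|\det(\log_xz_i)_{i\in I}|^{-1/2}\,dV^{\otimes d}(z)\,dV(x)<\infty .
\]
For almost every tuple the integral in $x$ is finite, and Markov's inequality gives \eqref{eq:G1}.

Fix $z_k$, and let $F_\tau(z_l)$ be the left side of \eqref{eq:G2}. By Lemma~\ref{lem:cut}(a),(c) and Tonelli's theorem, $\int F_\tau\,dV\leq C_{z_k}\tau^{4/3}$. Hence the sum of $\tau^{-5/4}F_\tau(z_l)$ over dyadic $\tau\le 1$ is finite for almost every $z_l$. This gives \eqref{eq:G2}. \qed

\medskip
Since $\Delta(z,\cdot)$ is $1$-Lipschitz, taking a maximal $\tau$-separated set turns \eqref{eq:G2} into the following statement.
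\begin{equation}\label{eq:cover}
\begin{gathered}
\text{The points within $\tau$ of the cut loci of two distinct landmarks}\\
\text{are covered by $C\tau^{5/4-d}$ balls of radius $\tau$.}
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $\Sigma=\M\setminus\bigcup_kD_k$. Since $d\geq2$, each point of $\Sigma$ lies in the cut loci of two landmarks. By \eqref{eq:cover}, the compact set $\Sigma$ has $(d-1)$-dimensional Hausdorff measure zero.

On $D_k$ put $\Phi=\sigma_k'\sigma_k^{-1}$. These definitions agree on overlaps because $G_{kl}=G'_{kl}$, so $\Phi$ is a smooth isometry over $\M\setminus\Sigma$. Both $\sigma_l$ and $\sigma_l'$ are parallel along $V_l$. Hence so is $\Phi$ on $D_l$, for the induced connection on $\operatorname{Hom}(\E,\E')$. By \eqref{eq:G1} the available $V_l$ span the tangent space almost everywhere. By continuity, $\Phi$ is parallel on $\M\setminus\Sigma$.

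On a coordinate cube, choose smooth orthonormal frames with connection forms $B$ and $B'$. Off $\Sigma$ we have
\[
\partial_i\Phi=\Phi B(\partial_i)-B'(\partial_i)\Phi .
\]
Almost every line parallel to a coordinate axis misses $\Sigma$, so this equation holds in distributions on the whole cube. Its right side is bounded. Hence $\Phi$ has a Lipschitz extension, and repeated use of the equation shows that the extension is smooth and parallel. It is an isometry by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the familiar averaging effect of a rapidly oscillating magnetic potential, together with the following compactness fact.

\emph{Let $W\geq0$ be bounded, and let $L_N=L+W+E_N$ be nonnegative and self-adjoint on $H^2$. Suppose that $E_N$ has order at most one, with uniformly bounded coefficients tending to zero weak-$*$ in $L^\infty$. Then $(L_N+1)^{-1}\to(L+W+1)^{-1}$ in norm.}

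Indeed, the difference is $-(L+W+1)^{-1}E_N(L_N+1)^{-1}$. By the elliptic estimate, the last factor maps the unit ball of $L^2$ into a fixed bounded subset of $H^2$, which is precompact in $H^1$. The maps $E_N:H^1\to L^2$ are uniformly bounded, and $E_NX\rightharpoonup0$ for each $X$. The first factor is compact, so the product tends to zero in norm.

Remove from $U$ the cut loci and the spheres $\{\dist(z_k,\cdot)=r\}$, which are closed and null. Let $U_0$ be the open dense part of the remainder on which the span of the $V_k$, over the landmarks within range, has locally constant dimension. This dimension is less than $d$. On any sufficiently small ball about a point of $U_0$ we can therefore choose:
\begin{itemize}
\item a smooth unit one-form $\beta$ that annihilates these $V_k$;
\item a function $\phi$ with $\mathrm d\phi\neq0$ and $\langle\mathrm d\phi,\beta\rangle=0$, by the flow box theorem and $d\geq2$;
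\item smooth skew endomorphisms $S_1,S_2,\dots$ of $\E$ with $\sum_bS_b^\top S_b=2I$, namely multiples of the elementary skew matrices in a local frame.
\end{itemize}
For $\chi$ smooth and compactly supported in the ball, put
\[
S=\sum_b\cos(bN\phi)S_b,\qquad\nabla^{(N)}=\nabla+\chi\beta\otimes S .
\]
A minimizing geodesic from $z_k$ to a point of $D_k$ stays in $D_k$ and is tangent to $V_k$. The added term vanishes along it, so $\sigma_k$ is unchanged. With $Z=\chi\beta^\sharp$,
\[
L^{(N)}=L-2S\nabla_Z-(\operatorname{div}Z)S-(\nabla_ZS)+\chi^2S^\top S .
\]
Since $Z\phi=0$, we have $\nabla_ZS=\sum_b\cos(bN\phi)\nabla_ZS_b$. So all the coefficients are bounded. By the Riemann--Lebesgue lemma, $S$ and $\nabla_ZS$ tend to $0$ and $S^\top S$ tends to $I$, weak-$*$.

This proves the theorem for $W=\chi^2$, and likewise for finite sums of such functions on disjoint balls. By Vitali's covering theorem, every $W$ in the statement is a bounded almost everywhere limit of such sums. The compactness fact and a diagonal argument give the general case.

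If $W>0$ on a ball, then $\lambda_1(L+W)>\lambda_1(L)$. Otherwise a ground state of $L+W$ would be an eigenvector field of $L$ vanishing on that ball, and such a field is zero by unique continuation \cite{Aro}.

Finally, let $m\leq d-1$ and $U=\M$. Adjoining extra landmarks and applying Proposition~\ref{prop:generic} shows that, for almost every placement, the $V_k$ are independent almost everywhere. Then $U_0$ has full measure, so $W$ may be constant. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:proofrate}
All three fits use a standard norming set argument; compare \cite[Chapter~3]{Wen}.

\begin{lemma}\label{lem:fit}
Given $s$ and $D$, there is $N_0$ with the following property. Divide a cube in $\R^D$ of side $h$ into $N_0^D$ equal \emph{cells}, and let $\mu_\alpha$ be a probability measure on cell $\alpha$. Let $f$ be $C^s$ on the cube, and suppose $|y_\alpha-\int f\,d\mu_\alpha|\leq\eta$ for all $\alpha$. Then the polynomial $P$ of degree less than $s$ that minimizes $\sum_\alpha|y_\alpha-\int P\,d\mu_\alpha|^2$ satisfies, on the cube,
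\[
|\partial^i(P-f)|\leq C_{s,D}\,h^{-i}\big(\eta+h^s\|\partial^sf\|_\infty\big),\qquad 0\leq i\leq s .
\]
\end{lemma}

\begin{proof}
Rescale to $h=1$. By equivalence of norms, for large $N_0$ every polynomial $P_1$ of degree less than $s$ oscillates by at most $\|P_1\|_\infty/2$ on each cell. Hence $\|P_1\|_\infty\leq2\max_\alpha|\int P_1\,d\mu_\alpha|$. Let $P_0$ be the Taylor polynomial of $f$. Least squares is an orthogonal projection, so $|\int(P-P_0)\,d\mu_\alpha|\leq C(\eta+\|\partial^sf\|_\infty)$. Take $P_1=P-P_0$ and use equivalence of norms again.
\end{proof}

\noindent\textbf{Scales and conventions.}
Let $\zeta>0$ be small. Let $H$ be the largest power of $1/2$ with $H\leq n^{-\zeta}$, and let $s=\lceil\kappa/\zeta\rceil+d+4$, so that $H^s\leq n^{-\kappa}$. Put
\[
\tau_2=H^{9d},\qquad H_2=\tau_2^3,\qquad\tau_1=H_2^{3d},\qquad H_1=\tau_1^3 .
\]
The letter $K$ denotes exponents that depend only on $d$, and \emph{not} on $\zeta$ or $s$. Multiplicative constants may depend on both. We say that a quantity is \emph{computed} if, after the pass through the data in Step 1, it is obtained with error $O(H^{-K}n^{-\kappa})$ in $O(H^{-K})$ operations.

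Only finitely many exponents occur, including those of the scales and grid meshes. Let $K_0$ bound them all, and choose $\zeta$ with $2\zeta K_0<\min(\delta,\kappa,1)$. Then a computed quantity costs $O(n)$ and has error $O(n^{-\kappa+\delta})$. This error is also $o(H^{K_0})$, so it is negligible against every threshold below. We take $n$ large.

Define the margins
\[
\rho_k(x)=\min\{1,\ \Delta(z_k,x),\ r-\dist(z_k,x)\},\qquad\rho=\max_k\rho_k .
\]
They are $1$-Lipschitz, and $D_k=\{\rho_k>0\}$. Both $\sigma_k$ and $V_k$ are smooth functions of $\log_{z_k}x$. So Lemma~\ref{lem:cut}(b) gives, where $\rho_k,\rho_l\geq\tau$,
\begin{equation}\label{eq:der}
|\partial^iG_{kl}|+|\partial^iV_k|\leq C_i\tau^{-2i},\qquad|\partial^iA_k|\leq C_i\tau^{-2i-2}.
\end{equation}
If $r<\infty$, compactness gives $c>0$ such that every point has $d$ landmarks at distance at most $r-c$. Cubes, grids and segments are taken in the coordinates of a chart.

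\medskip
\noindent\textbf{Step 1: regression.}
Tile each chart by cubes of side $H_1$, and let $\mu_\alpha$ be the empirical measure of the data in cell $\alpha$. One pass through the data gives the moments of all the $\mu_\alpha$ and the cell averages of $x_i$ and of $Y_{ik}^\top Y_{il}$, $k\neq l$.

By Chernoff's bound, with probability $1-O(n^{-2})$ every cell contains at least $cnH_1^d$ points. Consider the cells inside $D_k\cap D_l$. Under (N1), the average of $Y_{ik}^\top Y_{il}$ is within $Cn^{-\kappa}$ of $\int G_{kl}\,d\mu_\alpha$, and we put $\theta=1$. Under (N2), these products are conditionally independent in $i$, with means $\theta^2G_{kl}(x_i)$. By Hoeffding's inequality, with probability $1-O(n^{-2})$ all the averages are within $C(\log n/(nH_1^d))^{1/2}$ of $\theta^2\int G_{kl}\,d\mu_\alpha$. The rest of the proof is deterministic.

Lemma~\ref{lem:fit} computes $\psi_j$ and its first three derivatives. This computes the metric, the Christoffel symbols, their first derivatives, and the changes of coordinates. The lemma also computes $\theta^2G_{kl}$ and its first derivatives wherever $\rho_k,\rho_l\geq\tau_1/2$, because by \eqref{eq:der} the bias term there is $O(H_1^s\tau_1^{-2s})=O(H^s)$. The Frobenius norm of $\theta^2G_{kl}$ is $\theta^2\sqrt q$, so $\theta^2$ can be divided out. Recall that $G_{kk}=I$.

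\medskip
\noindent\textbf{Step 2: directions and cut loci.}
Apply an explicit Runge--Kutta method of order $s$ and step $H$ to the geodesic and Jacobi equations. Whenever the trajectory leaves $[-3,3]^d$, change to a chart in which it lies in $[-2,2]^d$. The true equations are smooth and their right sides are computed. So $\exp_zw$ and its differential are computed for bounded $w$. The fitted charts give an upper bound for the diameter.

Write $h=H_1$. Tabulate $\exp_z$ on a grid of mesh $h^5$ in a ball whose radius exceeds the diameter. Let $w(x)$ be the shortest grid vector whose tabulated image is within $h^4$ of $x$ in $\R^p$. Rounding a minimizing vector gives a candidate, so
\[
|w(x)|=\dist(z,x)+O(h^4),\qquad\dist(\exp_zw(x),x)=O(h^4).
\]
Thus all distances are known up to $O(h^4)$.

Now let $z=z_k$. For a unit vector $v$, take the first multiple $T$ of $h$ with $T-|w(\exp_zTv)|>h^3$. By Lemma~\ref{lem:cut}(d), $T=t_c(v)+O(h)$. Since $t_c$ is Lipschitz, an $h$-net of directions locates $\Cut(z)$ to within Hausdorff distance $O(h)$. So every $\rho_k(x)$ is known up to $O(H_1)$.

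Suppose $\rho_k(x)\geq\tau_1/2$, and let $w=w(x)$. If $w\neq0$, Lemma~\ref{lem:cut}(d) gives $|w|\leq t_c(\bar w)+O(h)$. If we had $|w|\geq t_c(\bar w)$, then $x$ would be within $O(h)$ of $\Cut(z)$, which is false. So $w$ is minimizing, and $|w-\log_zx|\leq Ch^4/\tau_1$ by Lemma~\ref{lem:cut}(b).

By \eqref{eq:inv}, Newton's iteration for $\exp_zw=x$ at least halves the error on a ball of radius $c\tau_1$ about $\log_zx$. Inexact evaluation adds $O(H^{-K}n^{-\kappa})$ per step. Hence $O(\log n)$ steps compute $w_*=\log_zx$ and $V_k(x)=(D\exp_z)_{w_*}w_*$.

\medskip
\noindent\textbf{Step 3: triangulation.}
We claim that $A_k$ is computed wherever $\rho_k\geq\tau_2/2$.

Take a cube of side $H_2$ containing such a point. On it $\rho_k\geq\tau_2/4$, and there is a set $I$ of $d$ landmarks with $r-\dist(z_l,\cdot)\geq c$ for $l\in I$. Consider the $d+1$ numbers
\[
\rho_l(x)\quad(l\in I),\qquad|\det(V_l(x))_{l\in I}| .
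\]
By Lemma~\ref{lem:cut}(a) and \eqref{eq:G1}, they all exceed $3\tau_1$ outside a subset of the cube of volume $O(\tau_1^{1/2})=o(H_2^d)$. By \eqref{eq:der}, each cell therefore contains a point of a grid of mesh $H_1^2$ at which they all exceed $2\tau_1$.

In each cell, search for a grid point and a set $I$ for which the approximate values all exceed $\tau_1$. The search succeeds, and the true values exceed $\tau_1/2$. At that point \eqref{eq:key}, for $l\in I$, is a linear system for $A_k$. Its matrix and right side are computed, and its inverse has norm $O(1/\tau_1)$. So $A_k$ is computed at one point of each cell.

Apply Lemma~\ref{lem:fit} with point masses. By \eqref{eq:der} the bias term is $O(H_2^s\tau_2^{-2s-2})=O(\tau_2^{-2}H^s)$, which proves the claim. In particular, $A_k$ is now known across the cut loci of the other landmarks.

\medskip
\noindent\textbf{Step 4: smooth frames.}
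It remains to cross the set $\Xi=\{\rho\leq4\tau_2\}$, where no radial frame need be usable. Each of its points is within $4\tau_2$ of $d\geq2$ cut loci. By \eqref{eq:cover}, $\Xi$ is covered by $O(\tau_2^{5/4-d})$ balls of radius $4\tau_2$, each meeting $\Xi$.

Call a segment \emph{clear} if the approximate value of $\rho$ is at least $2\tau_2$ at points spaced $H_1$ apart along it. Any segment within $O(H_1)$ of one that avoids $\Xi$ is clear.

Transport along a clear segment, in radial frames at its ends, is computed as follows. Cut the segment into $O(1/H_2)$ pieces of length at most $H_2$. On each piece, the index $k$ with the largest approximate margin at its start has $\rho_k\geq\tau_2$ throughout. Take one Runge--Kutta step for the transport equation with coefficient $A_k$. After rescaling length by $\tau_2^2$, the coefficient has bounded derivatives by \eqref{eq:der}, and the step has length at most $\tau_2$. The truncation error is therefore $O(\tau_2^{s})$. Between pieces, multiply by $G_{kl}$. The exact factors are orthogonal, so the errors only add, up to a constant factor.

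In chart $j$, choose a point $o_j$ that maximizes the approximate $\rho$ on the grid of mesh $H_1$. Since $\rho>0$ almost everywhere, this gives an index $k$ with $\rho_k(o_j)\geq c$. Let $e_j(x)$ be the transport of $\sigma_k(o_j)$ along the segment $[o_j,x]$. This is a smooth frame on all of $U_j$. Let $P_{y\to x}$ be transport along $[y,x]$, and put
\[
F_j(x,y)=e_j(x)^{-1}P_{y\to x}e_j(y),\qquad T_{ij}=e_i^{-1}e_j,\qquad B_j=e_j^{-1}\nabla e_j .
\]
Then $B_j(x)=\mathrm d_yF_j(x,y)|_{y=x}$. By smooth dependence for ordinary differential equations, all derivatives of $F_j$, $T_{ij}$ and $B_j$ are bounded independently of $n$.

The value $F_j(x,y)$ is computed whenever $[o_j,x]$, $[o_j,y]$ and $[y,x]$ are clear. Take one of the balls covering $\Xi$, with center $x_0$. It is at distance at least $c/2$ from $o_j$. So the $x$ for which $[o_j,x]$ meets it have measure $O(\tau_2^{d-1})$. The pairs for which $[y,x]$ meets it have measure at most
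\[
C\int_{[-4,4]^d}\big(\tau_2/|x-x_0|\big)^{d-1}dx=O(\tau_2^{d-1}).
\]
Summing over the balls, the pairs for which one of the three segments meets $\Xi$ have measure $O(\tau_2^{1/4})=o(H^{2d})$.

Tile $[-4,4]^{2d}$ by cubes of side $H$. Every cell then contains a pair, on the grid of mesh $H_1$, whose three segments are clear, and a search finds one. Lemma~\ref{lem:fit} now computes $F_j$ and its first derivatives, hence $B_j$, \emph{everywhere}.

In the same way, $T_{ij}(x)$ is computed when $[o_i,x]$ in chart $i$ and $[o_j,x]$ in chart $j$ are clear. The same measure bound and a fit on cubes of side $H$ compute $T_{ij}$ on $\psi_i([-2,2]^d)\cap\psi_j([-2,2]^d)$.

\medskip
\noindent\textbf{Step 5: eigendecomposition.}
Fix an explicit smooth cutoff that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Pull it back to each $U_j$ and normalize, to get functions $\chi_j$ with $\sum_j\chi_j^2=1$. Let $\omega_j=(\det g)^{1/4}$ in chart $j$. The map
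\[
R:L^2(\E)\to\mathcal H=\bigoplus_jL^2([-4,4]^d,\R^q),\qquad(RX)_j=(\omega_j\chi_je_j^{-1}X)\circ\psi_j,
\]
is an isometry, with adjoint $R^*f=\sum_j\chi_j\omega_j^{-1}e_j(f_j\circ\varphi_j)$. Put $N=1/H$ and
\[
\mathcal L=RLR^*+N(I-RR^*).
\]
This operator is unitarily equivalent to $L$ on the range of $R$, and equals $N$ on the orthogonal complement. For large $n$ its lowest eigenvalues are therefore $\lambda_1,\dots,\lambda_{\ell+1}$.

Let $\Pi$ be the projection of $\mathcal H$ onto trigonometric polynomials of period $8$ and degree at most $N$. Let $\mathsf L$ be the matrix of $\Pi\mathcal L\Pi$ in the real Fourier basis of this space. Its quadratic form is
\[
\|\nabla R^*f\|^2+N\big(\|f\|^2-\|R^*f\|^2\big).
\]
We have $\nabla(e_jy)=e_j(\mathrm dy+B_jy)$ and $\langle e_iy,e_jy'\rangle=\langle y,T_{ij}y'\rangle$. So the entries of $\mathsf L-NI$ are integrals of smooth compactly supported functions whose values are computed. Their derivatives of order $s$ are $O(N^{s+2})$. By Poisson summation and $s>d$, the trapezoidal rule of mesh $H^2$ has error $O(H^{s-2})$.

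The matrix has size $O(N^d)$. We thus obtain a symmetric $\hat{\mathsf L}$ with
\[
\|\hat{\mathsf L}-\mathsf L\|\leq\varepsilon:=CH^{-K}n^{-\kappa}.
\]
Diagonalize it in $O(H^{-K})$ operations, absorbing the backward error into $\hat{\mathsf L}$. Let $(\hat\lambda_a,\hat f_a)$ be its orthonormal eigenpairs in increasing order. The output is $\hat\lambda_1,\dots,\hat\lambda_\ell$ and
\[
\hat\Psi_t(x)_{ab}=e^{-(\hat\lambda_a+\hat\lambda_b)t/2}\sum_{j:\,x\in U_j}\omega_j(x)^{-2}\big\langle\hat f_{a,j}(\varphi_jx),\hat f_{b,j}(\varphi_jx)\big\rangle ,
\]
with the fitted $\omega_j$. The same formula with the exact $\omega_j$, $\lambda_a$ and $RX_a$ gives $\Psi_t$.

By the min-max principle, $\hat\lambda_a\geq\lambda_a-\varepsilon$ for $a\leq\ell+1$. For $a\leq\ell$ put $f_a=\Pi RX_a$. Each $RX_a$ is smooth and periodic, with derivative bounds independent of $n$. Hence $\|f_a-RX_a\|_{C^2}=O(H^s)$. It follows that the $f_a$ are orthonormal up to $O(\varepsilon)$, and that
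\begin{equation}\label{eq:quasi}
\|(\hat{\mathsf L}-\lambda_a)f_a\|=O(\varepsilon).
\end{equation}
Min-max on the span of $f_1,\dots,f_a$ gives $\hat\lambda_a\leq\lambda_a+O(\varepsilon)$. This proves the eigenvalue bound.

Let $Q_{ab}=\langle f_a,\hat f_b\rangle$ for $a,b\leq\ell$. By \eqref{eq:quasi} and the gap $\lambda_{\ell+1}>\lambda_\ell$,
\[
f_a=\sum_{b\leq\ell}Q_{ab}\hat f_b+O(\varepsilon),\qquad(\hat\lambda_b-\lambda_a)Q_{ab}=O(\varepsilon).
\]
So $Q$ is within $O(\varepsilon)$ of an orthogonal matrix, and
\[
e^{-\lambda_at/2}f_a=\sum_{b\leq\ell}Q_{ab}\,e^{-\hat\lambda_bt/2}\hat f_b+O(\varepsilon)\quad\text{in }\mathcal H .
\]
On the range of $\Pi$ we have $\|f\|_\infty\leq CN^{d/2}\|f\|$. Therefore $\Psi_t=Q\hat\Psi_tQ^\top+O(N^{d/2}\varepsilon)$ uniformly on $\M$, which gives \eqref{eq:rate}.

To evaluate at the data points, replace each $\hat f_a$ by its Taylor polynomials of degree less than $s$ on cubes of side $H^2$. This adds an error $O(N^{d/2}H^s)$, and each evaluation then costs $O(1)$. \qed

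\subsection{Proof of Proposition~\ref{prop:minimax}}
Theorem~\ref{thm:lower}, applied with no landmarks, gives $\mathfrak a$ with $\lambda_1(\nabla+\mathfrak a)\neq\lambda_1(\nabla)$. Put $\nabla^\xi=\nabla+\xi\mathfrak a$. Let $Y_{ik}$ have density $1+\operatorname{tr}(\Omega_{ik}^\top Y)/(2q)$ with respect to Haar measure on $O(q)$. This density lies in $[1/2,3/2]$, and (N2) holds with $\theta=1/(2q^2)$.

Divide $[0,1]$ into $N=\lceil C_1\sqrt n\rceil$ equal intervals. Across one of them, $\lambda_1$ changes by at least $c/N$, while each $\Omega_{ik}$ changes by $O(1/N)$. The Kullback--Leibler divergence between the two laws of the sample is thus $O(mn/N^2)$. It is at most $1/2$ for large $C_1$. By Pinsker's inequality their total variation distance is at most $1/2$, and Le Cam's two-point argument concludes. \qed

\subsection{Proof of Theorem~\ref{thm:rule}}
Keep the conventions of Section~\ref{sec:proofrate}, and require also $\zeta d<\gamma$. Tile each chart by cubes of side $H$. With probability $1-O(n^{-2})$, every cell contains a landmark. Keep one landmark per cell.

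Redefine $\sigma_l=\mathcal A(\cdot,z_l)v_l$ and $G_{kl}=\sigma_k^{-1}\sigma_l$. In chart $j$ choose one kept landmark $z_{k(j)}$, and put $e_j=\sigma_{k(j)}$. The charts have diameter less than $r/2$, so these frames have uniformly bounded derivatives on their charts.

Step 1, with $H$ in place of $H_1$, computes $\psi_j$ and $T_{ij}=G_{k(i)k(j)}$. It also computes $G_{k(j)l}$ and its first derivatives on the cube containing a kept landmark $z_l$. For this, each data point is aligned with a bounded number of landmarks.

The rule agrees with radial transport to first order, so $\nabla\sigma_l=0$ at $z_l$. As in \eqref{eq:key},
\[
B_j(z_l)=-\big(\mathrm dG_{k(j)l}\big)G_{k(j)l}^\top\big|_{z_l}.
\]
So $B_j$ is computed at one point of every cell, and by Lemma~\ref{lem:fit} everywhere. Step 5 applies without change. \qed

\end{document}
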